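\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Res}{\widehat{\mathcal R}_\vartheta}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Convergence Proof for SURFACE via Reflected Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SURFACE algorithm of Jiang, Sattigeri and Chen moves $N$ scalarization weights so that the solutions of an $M$-objective problem follow a prescribed distribution on the Pareto front. Their main theorem gives linear convergence to an $\Oc(N^{-2/(M-1)})$ floor with inexact inner solves. The obstacle is that solver errors make the estimated density rough, and a rough density may distort the next weight grid. We give a shorter, self-contained proof. We reflect the density across the facets of the simplex and run Moser's construction along the heat equation. One Gaussian estimate shows that this transport is bi-Lipschitz and stable for densities that are only H\"older continuous. The iterates then stay in a fixed convex set of densities, and convergence reduces to two scalar inequalities. The proof also needs less accuracy from the inner solver.
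\end{abstract}

\section{Introduction}

Multi-objective optimization seeks the tradeoffs among objectives $f=(f_1,\dots,f_M)$ on a feasible set $\X$. The nondominated values of $f$ form the \emph{Pareto front} (PF). Scalarization assigns a PF point to each weight in a simplex, but it distorts area in a way that is not known beforehand. SURFACE \citep{surface} corrects the distortion in rounds. It solves $N$ scalarized problems approximately, interpolates the results, estimates a density of weights, and moves the weights by \emph{mass equidistribution} (MEQ).

Write $d=M-1$ and let $h=N^{-1/d}$ be the grid spacing. Theorem~1 of \citet{surface} asserts that, for a suitable interpolation and a suitable Moser realization of MEQ, the error decays like $(1-\alpha/4)^t$ down to $\Oc(h^2)$, where $\alpha$ is the damping. Its hypotheses allow solver errors of order $h^{3/2}$. Such errors perturb the estimated density by $h^{1/2}$ and its gradient by $h^{-1/2}$. The usual Lipschitz bound for a Moser flow involves that gradient. The proof must therefore answer the following question:
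\begin{center}
\emph{(Q) Why do the weights stay well spread when the density has no uniform gradient bound?}
\end{center}
\citet{surface} answer it with two flows. One reaches a local average of the density at scale $\sqrt h$, and the other corrects the remainder with divergence operators on interior, face and corner patches. They then compare the iterates, in three scaled norms, with an auxiliary sequence built from exact solves.

Our answer is that the same perturbation is \emph{small} in the H\"older norm $C^{0,1/4}$, and that a H\"older bound suffices if the flow follows the heat equation. The contributions are:
\begin{enumerate}[label=\textbf{C\arabic*}),leftmargin=*,noitemsep]
\item In Section~\ref{sec:alg}, we realize MEQ by one explicit Moser flow, which preserves faces by symmetry. It needs no intermediate scale and no divergence operator on a domain with corners.
\item In Section~\ref{sec:conv}, we derive the convergence theorem from the invariance of one convex set. The auxiliary sequence, the three-norm estimate and the analysis of mesh shape are not needed.
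\item The same proof weakens the solver requirements. With constant damping, for example, an inner contraction factor $\Oc(h^{1+\gamma})$ suffices for any $\gamma>0$, in place of $\Oc(h^3)$.
\end{enumerate}
Appendices~\ref{app:geo}--\ref{app:conv} contain the proofs. They use no result of \citet{surface}.

\paragraph{Related work.}
The algorithm, the interpolant, the coupled error and the warm-start recursion are those of \citet{surface}, who build on the bi-objective analysis of \citet{surf}. We know of no other proof of their theorem. Our two lemmas are standard arguments that they also use: sensitivity analysis \citep{fiacco} and local polynomial reproduction \citep{wendland}. Transport along a path of densities is due to \citet{moser}. \citet{dm} treat H\"older densities, and \citet{bruveris} treat manifolds with corners. The heat path is also known. It was used to prescribe Jacobians by \citet{asv}, to draw cartograms by \citet{gn}, and to construct contractions by \citet{km}. Bounding the Lipschitz constant by a time integral of Hessian bounds is the usual method for such maps \citep{ms}. Our reflection is the classical method of images. What we add is the use of these tools on the weight simplex, together with the H\"older invariant that closes the SURFACE iteration.

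\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the uniform norm, and $[g]_\nu=\sup_{u\ne u'}|g(u)-g(u')|/|u-u'|^\nu$. Thus $[g]_0$ is the oscillation and $[g]_1=\Lip(g)$. A homeomorphism of a simplex is \emph{face preserving} if it maps every face, including every corner, onto itself. Constants $C$ and those in $\Oc(\cdot)$ may depend on the fixed problem and fixed parameters, but never on $N$, $\alpha$, $K$ or $t$.

\section{Pareto-Front Geometry}\label{sec:geo}

Fix $M\ge2$ and $0<\delta<1/M$, and let $\Delta_M^\delta=\{w\in\R^M:w_m\ge\delta,\ \sum_mw_m=1\}$. Tchebycheff scalarization with reference point $z$ is the problem
\begin{equation}\label{eq:ts}
\min_{x\in\X,\ \ell\in\R}\ \ell\quad\text{subject to}\quad f_m(x)-z_m\le\ell w_m,\qquad m=1,\dots,M.
\end{equation}
We work under the assumptions of \citet{surface}.

\begin{assumption}[Regular scalarization]\label{a1}
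The set $\X$ is compact and $z_m<\min_\X f_m$ for all $m$. For each $w\in\Delta_M^\delta$, problem~\eqref{eq:ts} has exactly one solution $(x^\star(w),\ell^\star(w))$. There, the $M$ displayed constraints are active, the gradients of all active constraints are linearly independent, all active inequalities have positive multipliers, and the second-order sufficient condition holds.
\end{assumption}

\begin{assumption}[Smooth data]\label{a2}
The set $\X$ is nonempty and is defined by finitely many convex inequalities and affine equalities. The objectives and constraints are $C^{3,1}$ on an open convex neighborhood of $\X$.
\end{assumption}

\begin{assumption}[Regular preference]\label{a3}
The preference $\vartheta$ is $C^{2,1}$ and lies between two positive constants on an open neighborhood of the PF.
\end{assumption}

The affine coordinates $u_i=\sum_{m\le i}(w_m-\delta)/(1-M\delta)$ identify $\Delta_M^\delta$ with
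\[
\Omega=\{u\in\R^d:0\le u_1\le\dots\le u_d\le1\}.
\]
From now on, weights are points of $\Omega$. Integrals over $\Omega$ use the volume of $\Delta_M^\delta$, which is a constant multiple of Lebesgue measure, and $\rho_0$ is the constant probability density. The \emph{PF chart} is $F=f\circ x^\star$.

\begin{lemma}[Regular PF chart]\label{lem:chart}
Under Assumptions~\ref{a1} and~\ref{a2}, the maps $x^\star$ and $F$ are $C^{2,1}$ on $\Omega$. The chart $F$ is an injection into the PF, and $DF$ has rank $d$ everywhere.
\end{lemma}

The proof is in Appendix~\ref{app:geo}. For a map $P:\Omega\to\R^M$ close to $F$ in $C^1$, put
\[
\rho[P]=\frac{\vartheta(P)\sqrt{\det(DP^\top DP)}}{\int_\Omega\vartheta(P)\sqrt{\det(DP^\top DP)}},\qquad\rho_\vartheta=\rho[F].
\]
Constant factors from the change of coordinates cancel, so $\rho_\vartheta$ is exactly the \emph{target weight density} of \citet{surface}. By Lemma~\ref{lem:chart}, it is positive and Lipschitz.

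\section{The SURFACE Algorithm with Heat-Flow Transport}\label{sec:alg}

\paragraph{Reference grid.}
Let $k$ be the largest integer with $\binom{k+d}{d}\le N+M$, so that $k$ is comparable to $1/h$. The standard edgewise subdivision cuts $\Omega$ into $k^d$ congruent simplices, the \emph{reference cells}, with the $\binom{k+d}{d}$ vertices $\Omega\cap k^{-1}\Z^d$. For large $N$, adding the barycenters of $\Oc(k^{d-1})$ distinct cells gives a node set $V$ consisting of the $M$ corners and exactly $N$ other points.

Call a finite set $W\subset\Omega$ \emph{$\Lambda$-regular} if its points are at least $h/\Lambda$ apart and every point of $\Omega$ is within $\Lambda h$ of $W$. The set $V$ is regular with a constant that depends only on $d$.

\paragraph{Transport.}
The facets of $\Omega$ lie in the \emph{walls} $u_1=0$, $u_i=u_{i+1}$ and $u_d=1$. For $u\in\R^d$, let $\Pi(u)\in\Omega$ list the numbers $\operatorname{dist}(u_i,2\Z)$ in increasing order. The map $\Pi$ is the identity on $\Omega$. It is $1$-Lipschitz, $2\Z^d$-periodic, and invariant under reflection in each wall. For a function $g$ and a positive probability density $\rho$ on $\Omega$, define for $s>0$
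\begin{equation}\label{eq:vel}
G_s(y)=(4\pi s)^{-d/2}e^{-|y|^2/(4s)},\qquad H_sg=G_s*(g\circ\Pi),\qquad v_s^\rho=-\frac{\nabla H_s\rho}{H_s\rho}.
\end{equation}
The heat equation reads $\partial_sH_s\rho+\operatorname{div}(v_s^\rho H_s\rho)=0$. So $v^\rho_s$ is a Moser velocity for the path $H_s\rho$, which joins $\rho$ at $s=0$ to $\rho_0$ at $s=\infty$. Let $\Phi_\rho$ be its flow from time $\infty$ back to time $0$.

To allow numerical error, fix any $c>0$. An \emph{MEQ map} for $\rho$ is a face-preserving bi-Lipschitz homeomorphism $\Psi$ of $\Omega$ such that
\begin{equation}\label{eq:meq}
\|\Psi-\Phi_\rho\|_\infty\le c\alpha h^2,\qquad\Big|k^d\int_{\Psi(\sigma)}\rho-1\Big|\le ch^2\quad\text{for every reference cell }\sigma.
\end{equation}

\paragraph{The iteration.}
Given a damping $\alpha\in(0,1]$, round $t=0,1,\dots$ has four steps.
\begin{enumerate}[noitemsep]
\item Choose an MEQ map $\Psi_t$ for $\rho_t$ and set $W^{(t)}=\Psi_t(V)$. The noncorner weights $u_1^{(t)},\dots,u_N^{(t)}$ inherit their labels from $V$.
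\item Run $K$ inner steps at the weight $u_n^{(t)}$, starting from $\tilde x_n^{(t-1)}$, to obtain $\tilde x_n^{(t)}$.
\item Interpolate the values $f(\tilde x_n^{(t)})$ and the corner samples by a map $P_t$. We use local radial basis function (RBF) fits with quadratic terms, blended as in Appendix~\ref{app:rec}.
\item Set $\rho_{t+1}=(1-\alpha)\rho_t+\alpha\rho[P_t]$.
\end{enumerate}
As in \citet[Appendices C and D.2]{surface}, the corner samples are within $ch^3$ of the corresponding values of $F$, and the solver has a contraction factor $\eta_K$:
\begin{equation}\label{eq:solver}
|\tilde x_n^{(t+1)}-x^\star(u_n^{(t+1)})|\le\eta_K\,|\tilde x_n^{(t)}-x^\star(u_n^{(t+1)})|.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

The analysis needs one estimate for reconstruction and one for transport. They are proved in Appendices~\ref{app:rec} and~\ref{app:meq}.

\begin{lemma}[Reconstructed density]\label{lem:rec}
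Suppose Assumptions~\ref{a1}--\ref{a3} hold, and fix $\Lambda$. There are $C,\xi_0>0$ with the following property. Let data on a $\Lambda$-regular set be within $\varepsilon$ of $F$, and suppose $\xi:=h^2+\varepsilon/h\le\xi_0$. Then the RBF interpolant $P$ and the density $\rho[P]$ are well defined, and
\[
\|\rho[P]-\rho_\vartheta\|_\infty\le C\xi,\qquad\Lip(\rho[P]-\rho_\vartheta)\le C(1+\xi/h).
\]
\end{lemma}

\begin{proposition}[MEQ for H\"older densities]\label{prop:meq}
Fix $a,L>0$ and $0<\beta<1$, and let
\[
\D=\Big\{\rho:\Omega\to[a,\infty)\ :\ \int_\Omega\rho=1,\ [\rho]_\beta\le L\Big\}.
\]
For $\rho\in\D$, the map $\Phi_\rho$ is a face-preserving homeomorphism of $\Omega$ that pushes $\rho_0$ forward to $\rho$. Uniformly over $\rho,\rho'\in\D$,
\begin{equation}\label{eq:transport}
\Lip(\Phi_\rho)+\Lip(\Phi_\rho^{-1})\le C,\qquad\|\Phi_\rho-\Phi_{\rho'}\|_\infty\le C\|\rho-\rho'\|_\infty.
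\end{equation}
In particular, $\Phi_\rho$ is an MEQ map. Finitely many Euler steps also produce one.
\end{proposition}

The density error, solver error and coupled error are
\[
b_t=\|\rho_t-\rho_\vartheta\|_\infty,\qquad e_t=\max_n|\tilde x_n^{(t)}-x^\star(u_n^{(t)})|,\qquad\E_t=b_t+C_0(1+\alpha/h)e_t.
\]
The target-mass residual is measured on the complete transported cells:
\[
\Res(W^{(t)})=\max_\sigma\Big|k^d\int_{\Psi_t(\sigma)}\rho_\vartheta-1\Big|.
\]

\begin{theorem}[SURFACE convergence]\label{thm}
Suppose Assumptions~\ref{a1}--\ref{a3} hold, and fix $\gamma\in(0,1]$, $A>0$ and $q\in(0,1)$. There are constants $N_0$, $B$ and $C$ with the following property. Let $N\ge N_0$, $0<\alpha\le1$, and
\begin{equation}\label{eq:hyp}
\eta_K\le q,\qquad\alpha\eta_K\le Ah^{1+\gamma},\qquad e_0\le Ah^{1+\gamma}.
\end{equation}
Take $C_0=4B$ if $\eta_K\le1/(8B^2)$, and $C_0=1/(2B)$ otherwise. Then the iteration is well defined for every choice of MEQ maps, and for all $t\ge0$,
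\begin{equation}\label{eq:main}
\E_t\le(1-\alpha/4)^t\E_0+CN^{-2/(M-1)},\qquad\Res(W^{(t)})\le C\E_t+CN^{-2/(M-1)}.
\end{equation}
\end{theorem}

Appendix~\ref{app:conv} gives the proof. The original theorem is contained in the case $\gamma=1/2$.

\begin{corollary}[{\citealp[Theorem~1]{surface}}]\label{cor}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $N$ is sufficiently large. Let $0<\alpha\le\bar\alpha<1$, with $\bar\alpha$ at least a constant multiple of $h^{3/2}$. Let the contraction factor satisfy $\bar\alpha^2\eta_K=\Oc(h^3)$, and let $e_0=\Oc(h^3)$. Then SURFACE has an interpolation and a moving-weight Moser MEQ realization for which \eqref{eq:main} holds at every round.
\end{corollary}

\begin{proof}
We have $\alpha\eta_K\le\bar\alpha^2\eta_K/\bar\alpha=\Oc(h^{3/2})$, so \eqref{eq:hyp} holds with $\gamma=1/2$.
\end{proof}

The corollary uses two conventions of the original. First, a contraction factor is bounded away from $1$. Their Appendix~D.2 takes the implied constant small enough that $\eta_K\le1/2$, whereas any $q<1$ works here. Second, constants and the threshold for $N$ depend on the fixed problem, as stated at the start of their Appendices~C and~D. This threshold absorbs their requirement that $N$ be at least of order $\kappa_\vartheta^{3(M-1)/2}$, where $\kappa_\vartheta$ is a condition number of the problem. We claim no explicit dependence on $\kappa_\vartheta$. Table~\ref{tab} compares the solver requirements.

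\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
\textbf{Requirement}&\citet{surface}&Theorem~\ref{thm}\\
\midrule
$\eta_K$ for constant damping&$\Oc(h^3)$&$\Oc(h^{1+\gamma})$\\
$\eta_K$ for damping of order $h$&$\Oc(h)$&$\Oc(h^\gamma)$\\
Damping for constant $\eta_K$&$\Oc(h^{3/2})$&$\Oc(h^{1+\gamma})$\\
Initial error $e_0$&$\Oc(h^3)$&$\Oc(h^{1+\gamma})$\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions for \eqref{eq:main}. Here $h=N^{-1/(M-1)}$, and $\gamma\in(0,1]$ is arbitrary but fixed.}
\label{tab}
\end{table}

\section{Conclusion}

The convergence of SURFACE does not require a gradient bound on the estimated density. A H\"older bound controls the reflected heat flow, and damping preserves that bound by convexity. The original theorem asserts that a suitable Moser realization exists, and we have supplied one that is easier to analyze. For $M=2$, it is the same inverse-CDF map as in \citet{surface}. For $M\ge3$, it follows a different path of densities, and we make no claim about their two-stage flow.

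\begin{thebibliography}{99}\small
\bibitem[Aviny\'o et~al.(2003)]{asv}
A.~Aviny\'o, J.~Sol\`a-Morales, and M.~Val\`encia. On maps with given Jacobians involving the heat equation. \emph{Z. Angew. Math. Phys.}, 54, 2003.
\bibitem[Bruveris et~al.(2018)]{bruveris}
M.~Bruveris, P.~W. Michor, A.~Parusi\'nski, and A.~Rainer. Moser's theorem on manifolds with corners. \emph{Proc. Amer. Math. Soc.}, 146, 2018. arXiv:1604.07787.
\bibitem[Dacorogna and Moser(1990)]{dm}
B.~Dacorogna and J.~Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:1--26, 1990.
\bibitem[Fiacco(1976)]{fiacco}
A.~V. Fiacco. Sensitivity analysis for nonlinear programming using penalty methods. \emph{Math. Program.}, 10, 1976.
\bibitem[Gastner and Newman(2004)]{gn}
M.~T. Gastner and M.~E.~J. Newman. Diffusion-based method for producing density-equalizing maps. \emph{Proc. Natl. Acad. Sci. USA}, 101, 2004. arXiv:physics/0401102.
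\bibitem[Jiang et~al.(2026a)]{surf}
L.~Jiang, C.~Huang, and L.~Chen. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026.
\bibitem[Jiang et~al.(2026b)]{surface}
L.~Jiang, P.~Sattigeri, and L.~Chen. SURFACE: Preference distribution matching on Pareto fronts via scalarization steering. arXiv:2611.17484, 2026.
\bibitem[Kim and Milman(2012)]{km}
Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.
\bibitem[Mikulincer and Shenfeld(2022)]{ms}
D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382, 2022.
\bibitem[Moser(1965)]{moser}
J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120, 1965.
\bibitem[Wendland(2005)]{wendland}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
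\end{thebibliography}

\appendix

\section{Proof for Pareto-Front Geometry}\label{app:geo}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
The function $\max_m(f_m(x)-z_m)/w_m$ is jointly continuous and has a unique minimizer on the compact set $\X$. Hence $x^\star$ and $\ell^\star$ are continuous. Each $x^\star(w)$ is Pareto optimal, because a dominating point would be a second minimizer.

Fix a weight. The constraints that are inactive there stay inactive nearby. The others keep independent gradients, so stationarity determines their multipliers continuously. Positive multipliers stay positive, and thus the active set is locally constant. The solution and its multipliers therefore solve, locally, one square $C^{2,1}$ system: stationarity together with the active constraints. Its Jacobian is
$\left(\begin{smallmatrix}Q&S^\top\\S&0\end{smallmatrix}\right)$,
where $S$ is the active-constraint Jacobian and $Q$ is the Lagrangian Hessian. Since the inequality multipliers are positive, the critical cone is $\ker S$, so $Q$ is positive definite on $\ker S$. As $S$ has full row rank, the Jacobian is invertible. The implicit function theorem makes $x^\star$ locally $C^{2,1}$. Since $\Omega$ is compact and convex, $x^\star$ and $F$ are $C^{2,1}$ on $\Omega$.

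Finally, $F(w)=z+\ell^\star(w)w$ with $\ell^\star>0$. So $y\mapsto(y-z)/\sum_m(y_m-z_m)$ is a smooth left inverse of $F$, which gives injectivity and full rank.
\end{proof}

\section{Details for the Algorithm}

\subsection{Reconstruction: Proof of Lemma~\ref{lem:rec}}\label{app:rec}

\paragraph{The interpolant.}
By a \emph{quadratic} we mean a polynomial of degree at most two. A quadratic is determined by its values on the set $Y$ of corners and edge midpoints of $\Omega$. Fix $\theta\in(0,1)$ so that this remains true when each point of $Y$ moves by at most $\theta$. Put $r=\Lambda h/\theta$, and take $\xi_0$ small enough that $r\le1$.

Let $\psi_i(u)=\psi(u/r-i)$, $i\in\Z^d$, be a smooth partition of unity, with $\psi$ fixed and supported in $[-1,1]^d$. Keep the indices for which $\operatorname{supp}\psi_i$ meets $\Omega$, and pick $p_i$ in the intersection. The closed ball $U_i$ of radius $2\sqrt d\,r$ about $p_i$ contains $\operatorname{supp}\psi_i$.

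Fix a strictly positive definite $C^2$ kernel $\phi$, such as a $C^4$ Wendland kernel. Given data $y_j$ at the points $u_j$ of a $\Lambda$-regular set, define, one coordinate at a time,
\[
I_iy(u)=Q(u)+\sum_{u_j\in U_i}\omega_j\,\phi\Big(\frac{u-u_j}r\Big),\qquad P=\sum_i\psi_i\,I_iy.
\]
The quadratic $Q$ and the coefficients $\omega_j$ solve a square linear system: $I_iy(u_j)=y_j$ for all $u_j\in U_i$, and $\sum_j\omega_jQ'(u_j)=0$ for all quadratics $Q'$. Then $P$ interpolates all the data.

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
\emph{Stability.} By convexity, the points of $p_i+r(Y-p_i)$ lie in $\Omega$. Each therefore has a node within $\Lambda h=\theta r$, and that node lies in $U_i$. So, in the coordinate $(u-p_i)/r$, the nodes in $U_i$ have three properties. They lie in a fixed closed ball, they are $\theta/\Lambda^2$-separated, and they come within $\theta$ of every point of $Y-p$ for some $p\in\Omega$. Such configurations have bounded cardinality, and those of a given cardinality form a compact set.

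The linear system is invertible for each such configuration. Indeed, take zero data, multiply the $j$th equation by $\omega_j$, and sum. The quadratic drops out, and positive definiteness gives $\omega=0$. Then $Q$ vanishes at the nodes, so $Q=0$ by the choice of $\theta$. By compactness the inverses are uniformly bounded. Thus $I_i$ reproduces quadratics, and $|D^mI_iy|\le Ch^{-m}\max_{u_j\in U_i}|y_j|$ on $U_i$ for $m=0,1,2$.

\emph{Accuracy.} Let $T_i$ be the quadratic Taylor polynomial of $F$ at $p_i$. By Lemma~\ref{lem:chart}, $|D^m(F-T_i)|\le Ch^{3-m}$ on $U_i\cap\Omega$. The identity $I_iy-F=I_i(y-T_i)+(T_i-F)$ then gives $|D^m(I_iy-F)|\le Ch^{-m}(h^3+\varepsilon)$ there. Now apply the product rule to $P-F=\sum_i\psi_i(I_iy-F)$. The supports have bounded overlap, so
\[
\|D^m(P-F)\|_\infty\le C\xi h^{1-m},\qquad m=0,1,2.
\]

\emph{Density.} The map $(P,DP)$ is therefore within $C\xi$ of $(F,DF)$ and has Lipschitz constant at most $C(1+\xi/h)$. The function $(y,S)\mapsto\vartheta(y)\sqrt{\det(S^\top S)}$ is positive and Lipschitz on a neighborhood of the compact range of $(F,DF)$. For small $\xi_0$, the numerator of $\rho[P]$ is thus within $C\xi$ of that of $\rho[F]$ and has Lipschitz constant at most $C(1+\xi/h)$. Its integral is within $C\xi$ of a fixed positive number. Dividing gives both bounds.
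\end{proof}

\subsection{Heat-Flow MEQ: Proof of Proposition~\ref{prop:meq}}\label{app:meq}

\begin{proof}
\emph{The Gaussian estimate.} For $m\in\{1,2\}$, $\nu\in\{0,\beta\}$ and $s>0$,
\begin{equation}\label{eq:heat}
\|D^mH_sg\|_\infty\le Cs^{(\nu-m)/2}e^{-s}[g]_\nu.
\end{equation}
For $s\le1$, use that $D^mG_s$ has integral zero and $\Pi$ is $1$-Lipschitz. The left side is then at most $[g]_\nu\int|D^mG_s(y)|\,|y|^\nu\,dy=Cs^{(\nu-m)/2}[g]_\nu$. For $s\ge1$, expand $g\circ\Pi$ in a Fourier series. The coefficient of $e^{\mathrm i\pi n\cdot u}$, $n\in\Z^d\setminus\{0\}$, is at most $[g]_0\le C[g]_\nu$ in modulus, and convolution with $G_s$ multiplies it by $e^{-\pi^2|n|^2s}$. Summing over $n$ proves \eqref{eq:heat}.

The period cube $[-1,1]^d$ is tiled by the images of $\Omega$ under signed permutations of the coordinates, so $\rho\circ\Pi$ has mean $\rho_0$. Hence $H_s\rho$ tends uniformly on $\Omega$ to $\rho_0$ as $s\to\infty$, and to $\rho$ as $s\to0$.

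\emph{The flow.} Let $\rho,\rho'\in\D$. We have $H_s\rho\ge a$, $H_s\rho'\ge a$ and $[\rho']_0\le C$. Also
\[
Dv_s^\rho=-\frac{D^2H_s\rho}{H_s\rho}+v_s^\rho\otimes v_s^\rho,\qquad
v_s^\rho-v_s^{\rho'}=-\frac{\nabla H_s(\rho-\rho')+v_s^{\rho'}H_s(\rho-\rho')}{H_s\rho}.
\]
Apply \eqref{eq:heat} with $\nu=\beta$ to the first identity. Apply it with $\nu=0$ to the second, and to the velocity itself. This gives
\[
\Lip(v_s^\rho)\le Cs^{\beta/2-1}e^{-s},\qquad
\|v_s^\rho-v_s^{\rho'}\|_\infty\le Cs^{-1/2}e^{-s}\|\rho-\rho'\|_\infty,\qquad
\|v_s^\rho\|_\infty\le Cs^{-1/2}e^{-s}.
\]
All three bounds are integrable on $(0,\infty)$. By Picard iteration, the flow $X_{s\to s'}$ of $v^\rho$ on $\R^d$ exists, is unique, and is continuous for $s,s'\in[0,\infty]$, endpoints included. Gr\"onwall's inequality gives \eqref{eq:transport} for $\Phi_\rho=X_{\infty\to0}$ and its inverse $X_{0\to\infty}$.

\emph{Faces.} The function $H_s\rho$ is even across each wall, so $v_s^\rho$ is tangent to that wall. By uniqueness, a trajectory either stays in the wall or never meets it. The flow therefore maps $\Omega$ and each of its faces onto itself.

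\emph{Mass.} For $0<s,s'<\infty$, the continuity equation below \eqref{eq:vel} and Liouville's formula give $(H_{s'}\rho)(X_{s\to s'})\det DX_{s\to s'}=H_s\rho$. So, for continuous $g$,
\[
\int_\Omega g(X_{s\to s'})\,H_s\rho=\int_\Omega g\,H_{s'}\rho.
\]
Letting $s\to\infty$ and $s'\to0$ shows that $\Phi_\rho$ pushes $\rho_0$ to $\rho$. Each cell $\Phi_\rho(\sigma)$ thus has $\rho$-mass exactly $k^{-d}$.

\emph{Finite realization.} An Euler step $u\mapsto u-\tau v_s^\rho(u)$ with $0<\tau<1/\Lip(v_s^\rho)$ is a bi-Lipschitz homeomorphism of $\R^d$. It preserves each wall and each side of it, because the normal component of $v_s^\rho(u)$ is at most $\Lip(v_s^\rho)$ times the distance from $u$ to the wall. Run Euler's method from time $1/\epsilon$ down to $\epsilon$, and let first the step size and then $\epsilon$ tend to zero. This yields face-preserving bi-Lipschitz maps $\Psi^j\to\Phi_\rho$ uniformly. The set $\Psi^j(\sigma)$ eventually lies in any given neighborhood of the compact set $\Phi_\rho(\sigma)$, so $\limsup_j\int_{\Psi^j(\sigma)}\rho\le k^{-d}$. These $k^d$ masses sum to one, so each tends to $k^{-d}$. Hence \eqref{eq:meq} holds for large $j$.
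\end{proof}

\section{Proof for the Convergence Analysis}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $\eta=\eta_K$. Let $\D$ be the class in Proposition~\ref{prop:meq} with
\[
\beta=\gamma/2,\qquad a=\tfrac12\min\rho_\vartheta,\qquad L=[\rho_\vartheta]_\beta+1.
\]
It is convex and uniformly bounded, and it contains $\rho_0$. Proposition~\ref{prop:meq} has two consequences.

First, by \eqref{eq:meq} and the bi-Lipschitz bound, there is a fixed $\Lambda$ such that, for small $h$, the set $W^{(t)}$ is $\Lambda$-regular whenever $\rho_t\in\D$. We use this $\Lambda$ in the interpolant.

Second, suppose that $\rho_t$ and $\rho[P_t]$ lie in $\D$. Then so does $\rho_{t+1}$. By \eqref{eq:meq} and \eqref{eq:transport}, each weight moves by at most $C\alpha(\|\rho[P_t]-\rho_t\|_\infty+h^2)$. Since $x^\star$ is Lipschitz and $\D$ is bounded, \eqref{eq:solver} gives
\begin{equation}\label{eq:warm}
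e_{t+1}\le\eta\Big(e_t+C\alpha\big(\|\rho[P_t]-\rho_t\|_\infty+h^2\big)\Big)\le qe_t+C_1\alpha\eta.
\end{equation}

\emph{Step 1: invariance.} Put $A'=A\max\{1,C_1/(1-q)\}$. We claim that, for small $h$ and all $t$,
\begin{equation}\label{eq:inv}
\rho_t\in\D,\qquad e_t\le A'h^{1+\gamma}.
\end{equation}
This holds at $t=0$. Suppose it holds at $t$. Since $f$ is Lipschitz near $\X$, the data are within $C(e_t+h^3)$ of $F$. Lemma~\ref{lem:rec} applies with $\xi=\Oc(h^\gamma)$, so $g=\rho[P_t]-\rho_\vartheta$ satisfies
\begin{equation}\label{eq:fresh}
\|g\|_\infty\le C(h^2+e_t/h)=\Oc(h^\gamma),\qquad\Lip(g)=\Oc(h^{\gamma-1}).
\end{equation}
Therefore
\[
[g]_\beta\le(2\|g\|_\infty)^{1-\beta}\Lip(g)^\beta=\Oc(h^{\gamma-\beta})=\Oc(h^{\gamma/2}).
\]
For $h$ below a threshold independent of $t$, we get $\|g\|_\infty\le a$ and $[g]_\beta\le1$. Hence $\rho[P_t]\in\D$, and $\rho_{t+1}\in\D$ by convexity. By \eqref{eq:warm} and \eqref{eq:hyp}, $e_{t+1}\le(qA'+C_1A)h^{1+\gamma}\le A'h^{1+\gamma}$. This proves \eqref{eq:inv}, and every round is well defined.

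\emph{Step 2: contraction.} Put $\mu=\alpha/h$. Insert the first bound of \eqref{eq:fresh} into the density update and into \eqref{eq:warm}, using $\|\rho[P_t]-\rho_t\|_\infty\le b_t+\|g\|_\infty$. For a constant $B\ge1$, this gives
\begin{align*}
b_{t+1}&\le(1-\alpha)b_t+B\mu e_t+B\alpha h^2,\\
e_{t+1}&\le\eta\big(B\alpha b_t+(1+B\mu)e_t+B\alpha h^2\big).
\end{align*}
Let $\lambda=C_0(1+\mu)$, so that $\E_t=b_t+\lambda e_t$. Add $\lambda$ times the second line to the first. We obtain
\begin{equation}\label{eq:step}
\E_{t+1}\le(1-\alpha/4)\E_t+2B\alpha h^2,
\end{equation}
provided that
\begin{equation}\label{eq:cond}
B\lambda\eta\le\tfrac34\qquad\text{and}\qquad B\mu/\lambda+\eta+B\eta\mu\le1-\alpha/4.
\end{equation}
By \eqref{eq:hyp}, $\eta\mu\le Ah^\gamma$. There are two cases.
\begin{itemize}[leftmargin=*]
\item If $\eta\le1/(8B^2)$, then $C_0=4B$. The left sides in \eqref{eq:cond} are at most $\frac12+\Oc(h^\gamma)$ and $\frac38+\Oc(h^\gamma)$.
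\item Otherwise $C_0=1/(2B)$ and $\alpha\le\mu\le8B^2Ah^\gamma$. The left sides are at most $\frac12+\Oc(h^\gamma)$ and $q+\Oc(h^\gamma)$.
\end{itemize}
In both cases \eqref{eq:cond} holds for small $h$. Iterating \eqref{eq:step} gives $\E_t\le(1-\alpha/4)^t\E_0+8Bh^2$.

\emph{Step 3: cell masses.} Since $\rho_t\ge a$, we have $|\rho_\vartheta-\rho_t|\le(b_t/a)\rho_t$ pointwise. Integrating over $\Psi_t(\sigma)$ and using \eqref{eq:meq},
\[
\Res(W^{(t)})\le ch^2+(1+ch^2)\,b_t/a\le C\E_t+ch^2.
\]
As $h^2=N^{-2/(M-1)}$, both bounds in \eqref{eq:main} follow.
\end{proof}

\end{document}
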